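\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ALG}{\mathrm{ALG}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Time-Varying Surrogates and the Optimal Random-Order Ratio\\ in Online Resource Allocation with Procurement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller serves customers with concave payment functions one at a time and pays a convex, possibly non-separable, cost for the total allocation. For polynomial costs of degree $\tau$, Ray, Sadeghi, Ratliff and Fazel proved that a greedy algorithm run on a surrogate cost has competitive ratio $\tau^{-\tau/(\tau-1)}\sim1/\tau$, which is optimal for the worst arrival order. We let the surrogate change over time. The resulting algorithm keeps a $1-o(1)$ fraction of their guarantee on every order, and has ratio $(1-o(1))\ln\tau/\tau$ on average over the orders. No algorithm that keeps the worst-case guarantee to first order has a better leading constant. If that guarantee is dropped, we show that the optimal random-order ratio is $(e+o(1))\ln\tau/\tau$. Our guarantees have no additive loss and hold for any number of resources and customers.
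\end{abstract}

\section{Introduction}
Consider a seller with $D$ divisible resources and $T$ customers. Customer $i$ pays $v_i(\vec x_i)$ for a bundle $\vec x_i\in[0,1]^D$, and procuring a total amount $\vec u$ costs the seller $f(\vec u)$. With all customers in view, the seller would solve
\begin{equation}\label{eq:primal}
P^\star=\max_{\vec x_1,\dots,\vec x_T\in[0,1]^D}\ \sum_{i=1}^Tv_i(\vec x_i)-f\Big(\sum_{i=1}^T\vec x_i\Big).\tag{P-1}
\end{equation}
Online, each bundle must be fixed before the next payment function is seen.

Blum, Gupta, Mansour and Sharma \cite{BGMS} introduced the problem for separable costs. Non-separable polynomials of degree $\tau$ were treated in \cite{CHK,Azar}, with ratio $\Omega(1/\tau)$. Ray, Sadeghi, Ratliff and Fazel \cite[Section 5.1]{RSRF} obtained the sharp constant. Put
\[
\rho=\tau^{1/(\tau-1)},\qquad c_\tau=\frac1{\rho\tau}=\tau^{-\tau/(\tau-1)}.
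\]
They showed that greedy allocation against the surrogate $f(\rho\vec u)/\rho$ earns at least $c_\tau P^\star$. By a result of Huang and Kim \cite{HK}, no larger constant holds for all arrival sequences.

That obstruction uses a carefully chosen order, and \cite{RSRF} lists random arrivals as an open direction. The random-order guarantees known to us either degrade with $D$ \cite{GMM} or lose an additive term \cite{AD,JMT}, as does the guarantee of \cite{Mol21} for i.i.d.\ customers. We determine how much can be gained without either kind of loss, and show that a logarithmic factor can be gained while giving up almost nothing in the worst case.

\subsection{Contributions}
Our algorithms know $T$. They apply to a class $\F_\tau$ that contains all the polynomials of \cite{RSRF}.
\begin{itemize}
\item We run the greedy algorithm with $K\le\tau$ surrogates in succession. Theorem \ref{thm:poly} gives, simultaneously, the ratios
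\[
\rho^{1-K}c_\tau\ \text{ on every order},\qquad
\frac{\ln K!}{K}\,\rho^{-K}c_\tau\ \text{ in random order}.
\]
The case $K=1$ is the theorem of \cite{RSRF}. For $K=\lceil\tau/\ln^2\tau\rceil$ the ratios are $(1-o(1))c_\tau$ and $(1-o(1))\ln\tau/\tau$.
\item We prove that this trade-off is tight (Corollary \ref{cor:tight}). For $\ln\tau/\tau\le\epsilon\le1/\ln^2\tau$, the best random-order ratio over $\F_\tau$ that is compatible with worst-case ratio $(1-\epsilon)c_\tau$ is
\[
\frac{\ln(\epsilon\tau)+O(\ln\ln\tau)}{\tau}.
\]
\item With no worst-case requirement, the optimal random-order ratio over $\F_\tau$ is
\[
\frac{e\ln\tau+O(\ln\ln\tau)}{\tau}.
\]
Theorem \ref{thm:sample} gives the algorithm, and Theorem \ref{thm:lower} gives the matching bound, already for a separable cost.
\end{itemize}

\subsection{Organization}
Sections \ref{sec:prelim} and \ref{sec:problem} set up the model and the greedy algorithm. Section \ref{sec:analysis} analyzes an arbitrary sequence of surrogates, and Section \ref{sec:design} chooses the sequence. Section \ref{sec:sample} presents the second algorithm and Section \ref{sec:lower} the impossibility result. Related work is in Section \ref{sec:related}. Three lemmas are proved in the appendix.

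\section{Preliminaries}\label{sec:prelim}
Vectors are in boldface, $\preceq$ is the coordinatewise order, and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, and those in $O_\tau(\cdot)$ may depend on $\tau$.

Suppose $g:\R_+^D\to\R$ has an increasing gradient. For $\vec x\succeq\vec0$, the increment $g(\vec u+\vec x)-g(\vec u)$ is then increasing in $\vec u$. Telescoping gives, for non-negative vectors,
\begin{equation}\label{eq:super}
\sum_i\big[g(\vec u+\vec x_i)-g(\vec u)\big]\le g\Big(\vec u+\sum_i\vec x_i\Big)-g(\vec u).
\end{equation}
The conjugate of $f$ is $f^*(\boldsymbol\lambda)=\sup_{\vec u\succeq\vec0}\boldsymbol\lambda^\top\vec u-f(\vec u)$. For convex differentiable $f$,
\begin{equation}\label{eq:fy}
f^*(\nabla f(\vec u))=\nabla f(\vec u)^\top\vec u-f(\vec u).
\end{equation}

\section{Problem Statement}\label{sec:problem}
We use the assumptions of \cite{RSRF}.

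\begin{assumption}\label{as:v}
Each $v_i:\R_+^D\to\R_+$ is concave, differentiable and increasing, and $v_i(\vec0)=0$.
\end{assumption}
\begin{assumption}\label{as:f}
The cost $f:\R_+^D\to\R_+$ is convex, differentiable and increasing, has an increasing gradient, and satisfies $f(\vec0)=0$.
\end{assumption}

For real $\tau\ge2$, let $\F_\tau$ consist of the costs, in any dimension, that satisfy Assumption \ref{as:f} and are finite sums $f=\sum_af^{(a)}$, with $f^{(a)}\ge0$ positively homogeneous of degree $a\in[1,\tau]$. The summands need not be convex. The costs in \cite[Section 5.1]{RSRF} are sums of monomials with positive coefficients and degrees at most $\tau$. They lie in $\F_\tau$, because $f(s\vec1)\le sf(\vec1)$ for $s\le1$ excludes degrees below one.

\subsection{Performance Metric}
An algorithm knows $f$ and $T$ and may be randomized. Its profit $\ALG$ is the objective of \eqref{eq:primal} at its allocation.

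\begin{definition}
An algorithm has \emph{worst-case ratio} $c$ if $\E\,\ALG\ge cP^\star$ for every sequence of $T$ customers. It has \emph{random-order ratio} $c$ if $\E\,\ALG\ge cP^\star$ whenever $T$ arbitrary customers arrive in uniformly random order.
\end{definition}

The objective is concave. Replacing each bundle by its mean over the algorithm's coins therefore gives a deterministic online algorithm that is at least as good on every sequence.

\subsection{Greedy Algorithm with Several Surrogates}
\begin{algo}[Staged Update]\label{alg:greedy}
The inputs are times $0=s_0<\dots<s_K=1$ and surrogates $f_1,\dots,f_K$ satisfying Assumption \ref{as:f}.
\begin{enumerate}
\item Draw $T$ independent uniform points of $[0,1)$. The $t$-th smallest is the \emph{stamp} of the $t$-th arrival. Customers with stamps in $J_j=[s_{j-1},s_j)$ form stage $j$.
\item When customer $i$ arrives in stage $j$ and the total allocation so far is $\vec u$, give it the minimum-norm maximizer $\bar{\vec x}_i$ of
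\begin{equation}\label{eq:marginal}
v_i(\vec x)-f_j(\vec u+\vec x)+f_j(\vec u),\qquad\vec x\in[0,1]^D.\tag{M-1}
\end{equation}
\end{enumerate}
\end{algo}
For $K=1$ this is the primal form of Algorithm 1 of \cite{RSRF}. In random order, the stamps of the individual customers are independent and uniform.

\section{Competitive Ratio Analysis}\label{sec:analysis}
Fix an optimal solution $(\vec x_i^\star)$, and write $\vec w_A=\sum_{i\in A}\vec x_i^\star$. We first divide the optimal profit among the customers.

\begin{lemma}\label{lem:shares}
There are numbers $\sigma_i$ with $f(\vec w_A)\le\sum_{i\in A}\sigma_i$ for all $A\subseteq[T]$, such that the numbers $\pi_i=v_i(\vec x_i^\star)-\sigma_i$ are non-negative and sum to $P^\star$.
\end{lemma}
\begin{proof}
Take $\sigma_i=f(\vec w_{[i]})-f(\vec w_{[i-1]})$. Increasing increments give the first claim. They also give $\sigma_i\le f(\vec w_{[T]})-f(\vec w_{[T]}-\vec x_i^\star)$, which is at most $v_i(\vec x_i^\star)$ by optimality. The sum telescopes.
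\end{proof}

Put $f_{K+1}=f$ and $\Delta_j=f_j-f_{j+1}$. For $j<K$, put $\eta_j=\int_{J_j}ds/(1-s)$.

\begin{theorem}\label{thm:general}
Let $\alpha_j,\gamma_j\in[0,1]$, with $\gamma_K=0$. Suppose that for all $\vec u,\vec w\succeq\vec0$,
\begin{align}
\alpha_jf^*(\nabla f_j(\vec u))&\le\Delta_j(\vec u)&&(j\le K),\label{eq:W}\\
\eta_j\big[f_j(\vec u+\gamma_j\vec w)-f_j(\vec u)-\gamma_jf(\vec w)\big]&\le\Delta_j(\vec u)&&(j<K).\label{eq:R}
\end{align}
Then Algorithm \ref{alg:greedy} earns at least $(\min_j\alpha_j)P^\star$ for every order and every choice of stamps. It has random-order ratio $\sum_j(s_j-s_{j-1})\max\{\alpha_j,\gamma_j\}$.
\end{theorem}
\begin{proof}
We split the profit by stages and bound each part in two ways. Let $I_j$ be the set of customers in stage $j$, let $\vec U_j$ be the total allocation at its end, and let $g_i$ be the maximum in \eqref{eq:marginal}. Telescoping gives
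\[
\ALG=\sum_jG_j,\qquad G_j=\sum_{i\in I_j}g_i+\Delta_j(\vec U_j).
\]

For the first bound, let $i\in I_j$, and let $\boldsymbol\lambda_i$ be the gradient of $f_j$ at the total allocation just after $i$ is served. Then
\[
g_i\overset{(a)}\ge v_i(\bar{\vec x}_i)-\boldsymbol\lambda_i^\top\bar{\vec x}_i
\overset{(b)}\ge v_i(\alpha_j\vec x_i^\star)-\alpha_j\boldsymbol\lambda_i^\top\vec x_i^\star
\overset{(c)}\ge\alpha_j\big[v_i(\vec x_i^\star)-\nabla f_j(\vec U_j)^\top\vec x_i^\star\big].
\]
Step (a) is convexity of $f_j$. Step (b) holds because the first-order conditions for \eqref{eq:marginal} make $\bar{\vec x}_i$ a maximizer of $v_i(\vec x)-\boldsymbol\lambda_i^\top\vec x$. Step (c) uses concavity of $v_i$ and the increasing gradient. Since $\nabla f_j(\vec U_j)^\top\vec w_{I_j}\le f^*(\nabla f_j(\vec U_j))+f(\vec w_{I_j})$, condition \eqref{eq:W} and Lemma \ref{lem:shares} yield
\begin{equation}\label{eq:first}
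G_j\ge\alpha_j\sum_{i\in I_j}\pi_i.
\end{equation}
This proves the claim for every order.

For the second bound, let the order be random and let $j<K$. Define
\[
e_i(\vec u)=f_j(\vec u+\gamma_j\vec x_i^\star)-f_j(\vec u)-\gamma_j\sigma_i.
\]
Each $e_i$ is increasing. By \eqref{eq:super}, Lemma \ref{lem:shares} and \eqref{eq:R}, every set $A$ satisfies
\begin{equation}\label{eq:excess}
\sum_{i\in A}e_i(\vec u)\le\Delta_j(\vec u)/\eta_j.
\end{equation}
Let $\omega_i$ be the stamp of $i$, and let $\vec U(s)$ be the total allocation to customers with stamps below $s$. Testing $\gamma_j\vec x_i^\star$ in \eqref{eq:marginal} gives $g_i\ge\gamma_j\pi_i-e_i(\vec U(\omega_i))$ for $i\in I_j$. Moreover,
\[
\E\sum_{i\in I_j}e_i(\vec U(\omega_i))
\overset{(d)}=\int_{J_j}\E\Big[\sum_{i:\,\omega_i\ge s}e_i(\vec U(s))\Big]\frac{ds}{1-s}
\overset{(e)}\le\E\,\Delta_j(\vec U_j).
\]
For (d), note that when $\omega_i\ge s$, the vector $\vec U(s)$ is determined by the other stamps. It thus has the same law given $\omega_i=s$ as given $\omega_i\ge s$. Step (e) uses $\vec U(s)\preceq\vec U_j$ and \eqref{eq:excess}. Hence $\E G_j\ge\gamma_j(s_j-s_{j-1})P^\star$. Taking expectations in \eqref{eq:first} gives the same bound with $\alpha_j$.
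\end{proof}

For $K=1$, condition \eqref{eq:W} is the criterion of \cite[Section 4]{RSRF}. Condition \eqref{eq:R} becomes easier to meet as a stage gets shorter, and this is the source of our gain.

\section{Designing the Surrogate Functions}\label{sec:design}
Let $F_b(\vec u)=bf(\vec u/b)$, which satisfies Assumption \ref{as:f}. We take $f_j=F_{b_j}$ with $0<b_1\le\dots\le b_K\le b_{K+1}=1$, so the seller becomes less cautious as the end approaches.

\begin{lemma}\label{lem:design}
Let $f\in\F_\tau$ and $\mu_j=1-(b_j/b_{j+1})^{\tau-1}$. Conditions \eqref{eq:W} and \eqref{eq:R} hold with
\[
\alpha_j=\frac{b_j\mu_j}{\tau-1}\quad(j\le K),\qquad
\gamma_j=b_j\Big[1-\Big(1+\frac{\mu_j}{\eta_j}\Big)^{-1/(\tau-1)}\Big]\quad(j<K).
\]
\end{lemma}
\begin{proof}
Put $r=b_j/b_{j+1}$, drop the index $j$, and let $\vec z=\vec u/b$. By \eqref{eq:fy} and homogeneity,
\[
h:=f^*(\nabla F_b(\vec u))=\sum_a(a-1)f^{(a)}(\vec z).
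\]
The function $x\mapsto1-r^x$ is concave and vanishes at zero. Therefore
\[
\Delta(\vec u)=b\sum_a(1-r^{a-1})f^{(a)}(\vec z)\ge\frac{b\mu}{\tau-1}\,h,
\]
which is \eqref{eq:W}. Convexity of $f$ gives $F_b(\vec u+\gamma\vec w)\le F_{b-\gamma}(\vec u)+\gamma f(\vec w)$. The function $x\mapsto(1-\gamma/b)^{-x}-1$ is convex, vanishes at zero, and equals $\mu/\eta$ at $\tau-1$. Hence
\[
F_{b-\gamma}(\vec u)-F_b(\vec u)=b\sum_a\big[(1-\gamma/b)^{1-a}-1\big]f^{(a)}(\vec z)\le\frac{b\mu}{\eta(\tau-1)}\,h\le\frac{\Delta(\vec u)}\eta.
\]
This proves \eqref{eq:R}.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $f\in\F_\tau$, and let $1\le K\le\tau$ be an integer. Run Algorithm \ref{alg:greedy} with $K$ stages of equal length, using $\rho^{-n}f(\rho^n\vec u)$ in the $n$-th stage from the end. On every order it earns at least $\rho^{1-K}c_\tau P^\star$, and it has random-order ratio
\[
\frac{\ln K!}K\,\rho^{-K}c_\tau\ \ge\ (\ln K-1)\,\rho^{-K}c_\tau.
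\]
\end{theorem}
\begin{proof}
For $j=K+1-n$ we have $b_j=\rho^{-n}$ and $\mu_j=1-1/\tau$. Thus $\alpha_j=\rho^{-n}/\tau\ge\rho^{1-K}c_\tau$. For $n\ge2$ we have $\eta_j=\ln\frac n{n-1}\le\frac1{n-1}$, and Bernoulli's inequality gives $1+\mu_j/\eta_j\ge n^{1-1/\tau}$. Using $n^{1/\tau}\le\rho$,
\[
\gamma_j\ge\rho^{-n}(1-n^{-1/\tau})\ge\rho^{-n}n^{-1/\tau}\,\frac{\ln n}\tau\ge\rho^{-K}c_\tau\ln n.
\]
Now apply Theorem \ref{thm:general}.
\end{proof}

\begin{corollary}\label{cor:eps}
For large $\tau$ and $\ln\tau/\tau\le\epsilon\le1/\ln\tau$, Algorithm \ref{alg:greedy} attains worst-case ratio $(1-\epsilon)c_\tau$ together with random-order ratio $\big(\ln(\epsilon\tau)-\ln\ln\tau-O(1)\big)/\tau$.
\end{corollary}
\begin{proof}
Take $K=1+\lfloor\epsilon/\ln\rho\rfloor$. Then $\rho^{1-K}\ge1-\epsilon$, $K\ge\epsilon(\tau-1)/\ln\tau$, and $\rho^{-K}c_\tau=(1-O(1/\ln\tau))/\tau$.
\end{proof}

\paragraph{Comparison to \cite{RSRF} at a fixed degree.}
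The random-order ratio can be made strictly larger than $c_\tau$ for every $\tau\ge2$. Take $K=2$, $b_1=3/(4\rho)$ and $b_2=1/\rho$. Then $\alpha_2=c_\tau$, while $\gamma_1\to b_1>c_\tau$ as $s_1\to0$, so any small $s_1>0$ works. The gain grows slowly with the degree. For $\tau=1000$ and $K=30$, Theorem \ref{thm:poly} gives $0.81c_\tau$ on every order and $2.02c_\tau$ in random order.

\section{An Optimal Algorithm for Random Order}\label{sec:sample}
A further factor of $e$ is available when only random order matters. In this section $\tau$ is sufficiently large, and
\[
\kappa=\ln\frac\tau{\ln^2\tau},\qquad\gamma=\frac{e\kappa}\tau\,e^{-3/\ln\tau},\qquad m=\Big\lceil\frac T{\ln\tau}\Big\rceil.
\]
For a set $R$ of customers, let $(\vec x_i^R)_{i\in R}$ be the minimum-norm optimal solution of \eqref{eq:primal} restricted to $R$. It does not depend on the order of $R$. Write $\vec w(R)=\sum_{i\in R}\vec x_i^R$.

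\begin{algo}[Sampled Optimum]\label{alg:sample}
If $T\le1/\gamma$, give each customer $i$ the bundle $\vec x_i^{\{i\}}/T$. Otherwise, give nothing to the first $2m$ arrivals. For each later arrival $i$, form $R$ from $i$ and a fresh uniform sample of $m-1$ earlier arrivals, and allocate $\gamma\vec x_i^R$.
\end{algo}

In the next two lemmas $T>1/\gamma$, so $2\le m\le2T/\ln\tau$. For $2m<t\le T$, put
\[
p_t=\frac t{m(t-m)}\le\frac2m.
\]
Let $N$ be a sum of independent Bernoulli variables with these means, and let $Q$ be an independent uniform $m$-subset of all customers. The first lemma bounds the cost of many different sampled solutions by that of a random multiple of one.

\begin{lemma}\label{lem:peel}
In random order, the expected cost of Algorithm \ref{alg:sample} is at most
\[
\E f(\gamma N\vec w(Q))-\sum_{t>2m}p_t\,\E f\Big(\frac{\gamma m}t\vec w(Q)\Big).
\]
\end{lemma}
\begin{proof}
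For $2m\le t\le T$, let $\vec Y_t$ be the total allocation after time $t$, and let $Q_t$ be a fresh uniform $m$-subset of the first $t$ arrivals. Put $\Psi_t(n)=\E f(\vec Y_t+n\gamma\vec w(Q_t))$ for integers $n\ge0$. The expected cost is $\Psi_{2m}(0)$, and $\Psi_T(n)=\E f(n\gamma\vec w(Q))$. The lemma follows by iterating
\begin{equation}\label{eq:rec}
\Psi_{t-1}(n)\le(1-p_t)\Psi_t(n)+p_t\Psi_t(n+1)-p_t\,\E f\Big(\frac{\gamma m}t\vec w(Q)\Big).
\end{equation}

To prove \eqref{eq:rec}, condition on the arrivals after time $t$ and their samples. This fixes $\vec Y_t$ and leaves the first $t$ customers in uniform order. Let $i$ be the $t$-th arrival, $R$ its set, and $R'=Q_{t-1}$. Each triple with $i\in R\setminus R'$ has probability
\[
\frac1t\binom{t-1}{m-1}^{-1}\binom{t-1}m^{-1}=p_t\binom tm^{-2},
\]
and $R'$ alone is uniform among the $m$-subsets of the first $t$ customers. Put $\vec Z=\vec Y_t+n\gamma\vec w(R')$. Let $\tilde\E$ denote expectation when $R$ and $R'$ are instead independent uniform $m$-subsets of these $t$ customers, averaged also over the conditioning. Then
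\begin{align*}
\Psi_{t-1}(n)-\Psi_t(n)&=p_t\,\tilde\E\sum_{i\in R\setminus R'}\big[f(\vec Z+\gamma\vec x_i^R)-f(\vec Z)\big]\\
&\overset{(a)}\le p_t\,\tilde\E\Big[f(\vec Z+\gamma\vec w(R))-f(\vec Z)-f\Big(\gamma\sum_{i\in R\cap R'}\vec x_i^R\Big)\Big]\\
&\overset{(b)}\le p_t\Big[\Psi_t(n+1)-\Psi_t(n)-\E f\Big(\frac{\gamma m}t\vec w(Q)\Big)\Big].
\end{align*}
Step (a) uses \eqref{eq:super} and its special case $f(\vec x)+f(\vec y)\le f(\vec x+\vec y)$. In (b), the last term is Jensen's inequality over $R'$. The first term follows from convexity and
\[
\vec Z+\gamma\vec w(R)=\tfrac n{n+1}\big[\vec Y_t+(n+1)\gamma\vec w(R')\big]+\tfrac1{n+1}\big[\vec Y_t+(n+1)\gamma\vec w(R)\big].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
For all $a\in[1,\tau]$, we have $\E(\gamma N)^a-\sum_{t>2m}p_t(\gamma m/t)^a\le\gamma(T-2m)/m$.
\end{lemma}
Appendix \ref{app:moment} contains the calculation.

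\begin{theorem}\label{thm:sample}
For every $f\in\F_\tau$ and every $T$, Algorithm \ref{alg:sample} has random-order ratio $(e\ln\tau-O(\ln\ln\tau))/\tau$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:shares}, the optimum $P(R)$ for a set $R$ is at least $\sum_{i\in R}\pi_i$. If $T\le1/\gamma$, concavity gives $\ALG\ge\frac1T\sum_iP(\{i\})\ge\gamma P^\star$.

Otherwise, each sampled set has the law of $Q$, and the arriving customer is uniform in it. The expected revenue is thus at least $\gamma\frac{T-2m}m\E\sum_{i\in Q}v_i(\vec x_i^Q)$. Expand the bound of Lemma \ref{lem:peel} into homogeneous parts and apply Lemma \ref{lem:moment} to each. This bounds the expected cost by $\gamma\frac{T-2m}m\E f(\vec w(Q))$. Therefore
\[
\E\,\ALG\ge\gamma\,\frac{T-2m}m\,\E P(Q)\ge\gamma\Big(1-\frac{2m}T\Big)P^\star\ge\gamma\Big(1-\frac4{\ln\tau}\Big)P^\star.\qedhere
\]
\end{proof}

\section{Limits of Online Algorithms}\label{sec:lower}
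One family of instances shows that both algorithms are optimal. Let $\tau$ be large, let $k$ be an integer with $\ln\tau\le k\le\tau/\ln\tau$, and set
\[
q=\frac1{\lceil\ln\tau\rceil},\qquad L=k^2,\qquad S=\frac kq,\qquad H=\Big(\frac{2k}{q^2}\Big)^{k/\tau}\le3,\qquad f(\vec u)=\frac1{\tau D}\sum_{d=1}^Du_d^\tau.
\]
An error parameter $\delta>0$ will be chosen small in terms of $\tau$.

\subsection{The Instance}
Each customer has a weight $w\le1$ and a set $A\subseteq[D]$. Its payment function is
\[
v(\vec x)=-w\zeta\ln\Big(\frac1{|A|}\sum_{d\in A}e^{-x_d/\zeta}\Big),
\]
which satisfies Assumption \ref{as:v}. Call $z=\min_{d\in A}x_d$ the \emph{level} of its bundle. Then $wz\le v(\vec x)\le wz+\zeta\ln D$. If $A$ is empty, we set $v=0$ and $z=0$.

\paragraph{Main customers.}
We build a random forest with $n_\ell$ nodes in layer $\ell=0,\dots,L$. The nodes of layer $0$ are the $D=n_0$ resources. Group the layers into blocks $B_0=\{0\}$ and $B_j=\{(j-1)k+1,\dots,jk\}$ for $j\in[k]$, with $B_{k+1}=\emptyset$. Independently, each node in a layer $\ell\in B_j$ has a parent in layer $\ell'>\ell$ with probability
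\[
p_j(\ell')=\frac qk\,\mathbb I\{\ell'\in B_{j+1}\}+\frac qL,
\]
and that parent is uniform in its layer. With the remaining probability, which is at least $1-2q$, it has no parent. A node in layer $\ell\ge1$ is a customer of weight $1/(Ln_\ell)$, whose set consists of its descendant resources.

Each main customer also draws a uniform \emph{slot} in $[S]$; resources have slot $1$. Main customers arrive by increasing slot, with ties broken at random. Their order is thus uniform and independent of the forest. The \emph{mark} of a node is its slot together with its parent.

We choose $n_L,n_{L-1},\dots,n_0$ in turn, so large that every possible mark in layer $\ell$ has probability at least $(L+1)^2/(\delta^2n_\ell)$. We also take $n_0$ so large that each customer's set is empty with probability at most $\delta$. Customers without parents have disjoint sets. Serving them at level one gives
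\begin{equation}\label{eq:opt}
\E P^\star\ge1-2q-\delta-1/\tau.
\end{equation}

\paragraph{Cheap customers.}
We add $n$ types of customers with $A=[D]$, where type $i$ has weight $w_i=\tau^{-1}(i/n)^{\tau-1}$. The \emph{pattern} of an order records which positions hold each cheap type and which hold main customers. In a uniform order, it is independent of the order within the main customers.

Call a pattern \emph{good} if the types first appear in the order $1,\dots,n$, all before any main customer. We give type $i$ at least $n/\delta$ times as many copies as all higher types and main customers together. The pattern is then good with probability at least $1-\delta$. Finally, we choose $\zeta>0$ with $T\zeta\ln D\le\delta w_1$.

\subsection{Analysis}
Fix a deterministic algorithm and a good pattern. Let $\beta\ge0$ be the total level allocated before the first main customer. This number does not depend on the forest. A worst-case guarantee forces it to be large.

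\begin{lemma}\label{lem:cheap}
Let $n$ be large enough in terms of $\tau$ and $\delta$. If the algorithm has worst-case ratio $\theta c_\tau$ with $\theta\in[0,1]$, then $\beta\ge\theta-O(\ln\tau/\tau)-2\delta$.
\end{lemma}

The \emph{path} of a node $a_0$ with successive ancestors $a_1,\dots,a_r$ is the list $\Gamma=((\ell_0,s_0),\dots,(\ell_r,s_r))$ of their layers and slots. Let $\Theta_i(\Gamma)$ be the suffix that starts at the first $i'>i$ with $s_{i'}\le s_i$. It is empty if there is no such $i'$. The next lemma says that the mean level of $a_i$ hardly depends on the omitted part of the path.

\begin{lemma}\label{lem:local}
There are numbers $\xi(\ell,s,\Theta)\in[0,1]$ with the following property. If $a_0$ is uniform in any one layer, then for each possible path $\Gamma$ and each $i$ with $\ell_i\ge1$,
\[
\big|\E[z_{a_i}\mid\Gamma]-\xi(\ell_i,s_i,\Theta_i(\Gamma))\big|\le\delta.
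\]
\end{lemma}
Both lemmas are proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
For $\tau$ and $k$ as above, there are $D$ and $T$ such that every algorithm for $f$ with worst-case ratio $\theta c_\tau$, $\theta\in[0,1]$, has random-order ratio at most
\[
\Big(1+O\Big(\frac1{\ln\tau}\Big)\Big)\frac{H-\theta}k+O\Big(\frac1\tau\Big).
\]
The bound with $\theta=0$ holds for every algorithm.
\end{theorem}
\begin{proof}
We bound the levels along certain paths in terms of the cost, and then cover the revenue by such paths. We may assume the algorithm is deterministic. Fix a good pattern, let $\vec u$ be the final allocation, and define $M$ by $\E f(\vec u)=M^\tau/\tau$. Note that $M\ge\beta$.

The load of a resource is at least $\beta$ plus the levels of its ancestors. Let $\mathcal E$ be an event determined by the path of a uniform resource. Jensen's inequality and Lemma \ref{lem:local} give
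\begin{equation}\label{eq:load}
\E\Big[\sum_{i\ge1}\xi(\ell_i,s_i,\Theta_i)\,\Big|\,\mathcal E\Big]\le M\Pr[\mathcal E]^{-1/\tau}-\beta+L\delta.
\end{equation}
By the same lemma, the expected revenue from main customers is at most $2\delta$ plus
\begin{equation}\label{eq:rev}
\frac1{LS}\sum_{\ell\in[L]}\sum_{s\in[S]}\sum_\Theta\Pr[\Theta_0=\Theta\mid\ell_0=\ell,\,s_0=s]\;\xi(\ell,s,\Theta).
\end{equation}
We split this sum according to the length of $\Theta$, and omit additive errors $O_\tau(\delta)$ until the end.

\emph{Empty suffixes.} Put $y(j,s)=\frac1k\sum_{\ell\in B_j}\xi(\ell,s,\emptyset)$. For an integer $1-k\le r\le S-1$, let $\mathcal E_r$ be the event that the resource has exactly $\min\{k,S-r\}$ ancestors, the $j$-th of which lies in block $B_j$ and has slot $\max\{1,r+j\}$. Then $\Pr[\mathcal E_r]\ge\frac12(q/S)^k\ge H^{-\tau}$.

On this event, $\Theta_j$ is empty whenever $r+j\ge1$. Also, the $j$-th ancestor lies in each layer of $B_j$ with conditional probability at least $(1-2q)/k$. Indeed, all transitions between consecutive blocks are equally likely, and the probability of having no parent lies in $[1-2q,1]$. Thus \eqref{eq:load} gives
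\[
(1-2q)\sum_{j\in[k]:\ r+j\in[S]}y(j,r+j)\le MH-\beta.
\]
There are fewer than $S+k=(1+q)S$ values of $r$. So empty suffixes contribute to \eqref{eq:rev} at most
\[
\frac1{kS}\sum_{j,s}y(j,s)\le\frac{1+q}{1-2q}\cdot\frac{MH-\beta}k.
\]

\emph{Suffixes of length $1$ to $k$.} Fix $j\in[k]$ and such a suffix $\Theta$, with first entry $(\ell',s')$. Only pairs $(\ell,s)\in B_j\times[S]$ with $\ell<\ell'$ and $s\ge s'$ can have $\Theta_0=\Theta$. Divide these pairs into fewer than $S+k$ diagonals on which $s-\ell$ is constant.

Consider the resource path that passes through the pairs of one diagonal and then follows $\Theta$. Every pair on the diagonal has suffix $\Theta$. The path has at most $2k$ ancestors, so its probability is at least $\frac12(q/(LS))^{2k}\ge H^{-6\tau}$. By \eqref{eq:load}, the sum of $\xi(\ell,s,\Theta)$ over the diagonal is at most
\[
MH^6-\beta=M(H^6-1)+(M-\beta)\le6H^5(MH-\beta).
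\]
For $\ell\in B_j$, the probability in \eqref{eq:rev} is at most
\[
\nu_j(\Theta)=\sum_{h\in[L]}p_j(h)\Pr[\Theta\text{ is a suffix of the path of a node in layer }h].
\]
A path has expected length at most $1/(1-2q)\le2$, so $\sum_{\Theta\ne\emptyset}\nu_j(\Theta)\le4q$. Summing over blocks, suffixes and diagonals, the contribution is at most
\[
\frac{k\cdot4q\cdot(S+k)}{LS}\cdot6H^5(MH-\beta)=O(q)\,\frac{MH-\beta}k.
\]

\emph{Longer suffixes.} A node has more than $k$ ancestors with probability at most $(2q)^k$, so these contribute at most $1/\tau$.

The cheap customers have total level at most $\min_du_d$, and therefore expected revenue at most $M/\tau$. Given the pattern, we conclude that
\[
\E\,\ALG\le(1+O(q))\frac{MH-\beta}k+\frac{1+M-M^\tau}\tau+O_\tau(\delta).
\]
If $M>\rho$, then $M^\tau/\tau>M$, and the right side is at most $O_\tau(\delta)$. Otherwise $M\le1+O(\ln\tau/\tau)$. Using $k\ge\ln\tau$ and Lemma \ref{lem:cheap} (or just $\beta\ge0$ when $\theta=0$), the right side is at most
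\[
(1+O(q))\frac{H-\theta}k+O\Big(\frac1\tau\Big)+O_\tau(\delta).
\]
The profit never exceeds $1+1/\tau+\delta\le2$, so patterns that are not good add at most $2\delta$. Choose $\delta$ small and compare with \eqref{eq:opt}.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider ratios that hold for all $f\in\F_\tau$ and all $T$, as $\tau\to\infty$.
\begin{enumerate}
\item The optimal random-order ratio is $(e\ln\tau+O(\ln\ln\tau))/\tau$.
\item For $\ln\tau/\tau\le\epsilon\le1/\ln^2\tau$, the optimal random-order ratio subject to worst-case ratio $(1-\epsilon)c_\tau$ is $(\ln(\epsilon\tau)+O(\ln\ln\tau))/\tau$.
\item Any algorithm with worst-case ratio $(1-o(1))c_\tau$ has random-order ratio at most $(1+o(1))\ln\tau/\tau$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{thm:sample} and Corollary \ref{cor:eps} provide the algorithms. The other direction is Theorem \ref{thm:lower}.

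For (1), take $k=\lfloor\tau/\ln\tau\rfloor$, so that $\ln H=1+O(\ln\ln\tau/\ln\tau)$. For (2), take $k=\lceil\epsilon\tau\rceil$. Then $\ln H=O(q)$, and
\[
\frac{H-1+\epsilon}k\le\frac{(1+O(q))\ln(2k/q^2)+1}\tau.
\]
For (3), fix $y\in(0,1]$ and take $k=\lfloor y\tau/\ln\tau\rfloor$. The bound becomes $\big((e^y-\theta)/y+o(1)\big)\ln\tau/\tau$, uniformly in $\theta$. Let $\theta\to1$ and then $y\to0$.
\end{proof}

\section{Related Work}\label{sec:related}
\paragraph{Adversarial arrivals.}
Pricing at an inflated load goes back to \cite{BGMS,HK}. The surrogate $f(\rho\vec u)/\rho$ for non-separable costs comes from \cite{CHK} and was optimized in \cite{RSRF}, whose argument underlies \eqref{eq:first}. Lemma \ref{lem:cheap} adapts the increasing-value sequence of \cite{HK}. Recently, Sang, Sun and Tan \cite{SST} characterized the optimal pricing rules for a class of separable costs with bounded elasticity. These results all concern the worst order.

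\paragraph{Random arrivals with convex costs.}
Barman et al.\ \cite{BUCM} studied secretary problems with convex costs. Gupta, Mehta and Molinaro \cite{GMM} obtained ratio $\Omega(1/D)$ for indivisible requests and convex supermodular costs, with no degree bound. Additive regret bounds appear in \cite{AD,JMT}.

Closest to Algorithm \ref{alg:greedy} is the work of Molinaro \cite{Mol21} on mixtures of adversarial and i.i.d.\ customers. On i.i.d.\ input he earns a constant fraction of a stochastic benchmark, less $O(f(\tau\vec1))$. His prices are also gradients of $f$ at a load divided by a factor that grows with time, and his analysis also uses blocks with a dominating price. That guarantee is stronger than ours in large i.i.d.\ markets, but is not multiplicative. On our hard instances, $f(\tau\vec1)=\tau^{\tau-1}$ while $P^\star\le2$.

\paragraph{Other random-order problems.}
Simultaneous guarantees for adversarial and random order were studied for budgeted allocation \cite{MOZ} and load balancing \cite{Mol17}. Algorithm \ref{alg:sample} follows the idea of Kesselheim et al.\ \cite{KRTV} of giving each arrival its share of an optimum over past requests. We subsample those requests to keep the probabilities $p_t$ small. Nested demands were used for secretary lower bounds in \cite{IW,GHKSV}. Our forest makes long chains likely enough to give the sharp constant, while keeping customers with a visible ancestor hard to exploit.

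\section{Conclusion \& Future Directions}
Applying the rescaling of \cite{RSRF} once per stage preserves their ratio to first order and multiplies it by $(1-o(1))\ln\tau$ in random order. This is optimal, and abandoning the worst case is worth a further factor of $e$.

Two questions remain open. For fixed $\theta\in(0,1)$, Theorem \ref{thm:lower} bounds the leading constant by $\min_{0<y\le1}(e^y-\theta)/y$, and we have matched this only at the two ends of the range. Our bounds also do not determine the optimal random-order ratio at a fixed degree such as $\tau=2$.

\begin{thebibliography}{99}\small
\bibitem{AD} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
\bibitem{Azar} Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. FOCS 2016.
\bibitem{BUCM} S. Barman, S. Umboh, S. Chawla and D. Malec. Secretary problems with convex costs. ICALP 2012.
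\bibitem{BGMS} A. Blum, A. Gupta, Y. Mansour and A. Sharma. Welfare and profit maximization with production costs. FOCS 2011.
\bibitem{CHK} T-H. H. Chan, Z. Huang and N. Kang. Online convex covering and packing problems. arXiv:1502.01802.
\bibitem{GHKSV} O. G\"obel, M. Hoefer, T. Kesselheim, T. Schleiden and B. V\"ocking. Online independent set beyond the worst-case: secretaries, prophets, and periods. ICALP 2014.
\bibitem{GMM} A. Gupta, R. Mehta and M. Molinaro. Maximizing profit with convex costs in the random-order model. ICALP 2018.
\bibitem{HK} Z. Huang and A. Kim. Welfare maximization with production costs: a primal dual approach. SODA 2015.
\bibitem{IW} S. Im and Y. Wang. Secretary problems: laminar matroid and interval scheduling. SODA 2011.
\bibitem{JMT} Z. Ji, R. Mehta and M. Telgarsky. Social welfare and profit maximization from revealed preferences. arXiv:1711.02211.
\bibitem{KRTV} T. Kesselheim, K. Radke, A. T\"onnis and B. V\"ocking. Primal beats dual on online packing LPs in the random-order model. STOC 2014.
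\bibitem{MOZ} V. Mirrokni, S. Oveis Gharan and M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. SODA 2012.
\bibitem{Mol17} M. Molinaro. Online and random-order load balancing simultaneously. SODA 2017.
\bibitem{Mol21} M. Molinaro. Robust algorithms for online convex problems via primal-dual. arXiv:2011.01435.
\bibitem{RSRF} M. Ray, O. Sadeghi, L. J. Ratliff and M. Fazel. Function design for improved competitive ratio in online resource allocation with procurement costs. arXiv:2012.12457.
\bibitem{SST} H. Sang, B. Sun and X. Tan. Beyond a single optimal design: a dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651.
\end{thebibliography}

\appendix
\section{Deferred Proof from Section \ref{sec:sample}}\label{app:moment}
\begin{proof}[Proof of Lemma \ref{lem:moment}]
Put $A=\sum_tp_t$ and $B=\sum_tp_tm/t$. Then
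\[
A\le2\ln\tau,\qquad B\le A/2,\qquad A-B=(T-2m)/m.
\]
Let $\phi(x)=\E[(\gamma(1+N))^x]$. If $N_{-t}$ denotes $N$ without its $t$-th summand, then $\E N^a=\sum_tp_t\E(1+N_{-t})^{a-1}\le A\,\E(1+N)^{a-1}$. It therefore suffices to show
\begin{equation}\label{eq:phi}
A\phi(x)-B(\gamma m/T)^x\le A-B\qquad(0\le x\le\tau-1).
\end{equation}

For large $\tau$, we have $\phi(1)=\gamma(1+A)\le\tau^{-1/2}\le\sqrt{\gamma m/T}$. Let $x\le1$ and $y=(\gamma m/T)^{x/2}\le1$. Jensen's inequality gives $\phi(x)\le\phi(1)^x\le y$. Since $A\ge B(1+y)$, we get $Ay-By^2\le A-B$, which proves \eqref{eq:phi} in this range.

Next, use $z^x\le(x/(e\kappa))^xe^{\kappa z}$ and $\E e^{\kappa N}\le\exp(Ae^\kappa)$ to obtain
\[
\phi(\tau-1)\le\Big(\frac{\gamma\tau}{e\kappa}\Big)^{\tau-1}e^{\kappa+Ae^\kappa}
\le\exp\Big(-\frac{3(\tau-1)}{\ln\tau}+\ln\tau+\frac{2\tau}{\ln\tau}\Big)\le\frac12.
\]
The function $\phi$ is convex, so $\phi\le1/2$ on $[1,\tau-1]$. There, $A\phi(x)\le A/2\le A-B$.
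\end{proof}

\section{Deferred Proofs from Section \ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Lemma \ref{lem:cheap}]
Divide the arrivals before the first main customer into $n$ phases, where phase $i$ begins with the first customer of type $i$. Let $Z_i$ be the total level allocated in phase $i$, and put $V_i=\sum_{h\le i}w_hZ_h$. The revenue of the first $i$ phases is at most $V_i+\delta w_1$.

Replace all later customers by zero payment functions. Serving one customer of type $i$ at level $w_i^{1/(\tau-1)}\le1$ shows that the optimum of this sequence is at least
\[
P_i=(1-1/\tau)\,w_i^{\tau/(\tau-1)}=(1-1/\tau)\,c_\tau(i/n)^\tau.
\]
The worst-case guarantee thus gives $V_i\ge\theta c_\tau P_i-\delta w_1$.

Set $V_0=P_0=0$. Since $w_i$ increases, $\beta=\sum_i(V_i-V_{i-1})/w_i$ is a combination of $V_1,\dots,V_n$ with non-negative coefficients that sum to $1/w_1$. Hence
\[
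\beta+\delta\ge\theta c_\tau\sum_{i=1}^n\frac{P_i-P_{i-1}}{w_i}
=\theta(\tau-1)c_\tau^2\cdot\frac1n\sum_{i=1}^ni\big[1-(1-1/i)^\tau\big].
\]
The last average tends to $\tau$ as $n\to\infty$. Finally, $\tau(\tau-1)c_\tau^2=(1-1/\tau)\rho^{-2}=1-O(\ln\tau/\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The marks in layer $\ell$ are independent and identically distributed. Suppose we \emph{plant} a mark of probability $p$ by overwriting the mark of a uniform node of that layer, whose identity is then forgotten. The new law has density $X/(n_\ell p)$ with respect to the old one, where $X$ counts the nodes with that mark. Under the old law $X$ is binomial, so the total variation distance is at most $(n_\ell p)^{-1/2}\le\delta/(L+1)$.

Conditioned on $\Gamma$, the forest and the nodes $a_0,\dots,a_r$ can be generated as follows. Draw all marks independently, and choose each $a_h$ independently and uniformly in layer $\ell_h$. Then overwrite the mark of $a_h$ with slot $s_h$ and parent $a_{h+1}$, or with no parent if $h=r$. The level $z_{a_i}\in[0,1]$ is a function of $a_i$, the marks and the independent tie-breaking. We alter this experiment in three steps.

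First, omit the plantings at $a_0,\dots,a_{i-1}$, in this order. When $a_h$ is treated, neither the function nor any remaining planting refers to its identity. Each omission therefore changes $\E z_{a_i}$ by at most $\delta/(L+1)$.

Second, let $i'$ be the index at which $\Theta_i(\Gamma)$ starts, with $i'=r+1$ if it is empty. Make $a_{i'}$ the parent of $a_i$, or give $a_i$ no parent if $i'=r+1$. Only the sets of $a_{i+1},\dots,a_{i'-1}$ change. These customers have later slots than $a_i$, so $z_{a_i}$ is unchanged.

Third, omit the plantings at $a_{i+1},\dots,a_{i'-1}$, in this order, with the same error for each.

The resulting experiment depends only on $(\ell_i,s_i,\Theta_i(\Gamma))$. Define $\xi$ to be the mean of $z_{a_i}$ in it. At most $L+1$ plantings were omitted, so the total error is at most $\delta$.
\end{proof}

\end{document}
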